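# Abstract tubes of polynomial size for families of sets with bounded independence number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naiman and Wynn showed that a convex polyhedron in general position, in a fixed dimension, has an inclusion–exclusion identity with polynomially many terms whose truncations are all upper or lower bounds. We show that such an identity exists without any geometric assumption. If $n$ sets have independence number (dual Vapnik–Chervonenkis dimension) at most $d$, and $n\ge 2d\ge 2$, then they have an abstract tube with at most $(n/d)^{10d}$ faces and depth at most $10d\log_2(n/d)$. Some such families require $(n/d)^d$ terms in every identity. Hence a class of sets admits tubes of polynomial size if and only if its independence number is bounded. This covers semialgebraic sets of bounded complexity in a fixed dimension.

The tube comes from a random ordering of the sets. For fixed $d$, its truncations at depth $o(\log n)$ have at most $n^{d+o(1)}$ terms in expectation. In contrast to the polyhedral case, the depth of a tube cannot be bounded in terms of $d$ alone, even for $d=2$.

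*Key words and phrases.* Abstract tubes, inclusion–exclusion, Bonferroni inequalities, Vapnik–Chervonenkis dimension.

## 1. Background

Naiman and Wynn (1997) introduced abstract tubes in order to shorten the inclusion–exclusion identity while keeping its truncation inequalities. An abstract tube for sets $A_1,\dots,A_n$ is a simplicial complex $\mathscr S$ satisfying a contractibility condition, recalled in Section 2. It yields the identity

$$
I_{\bigcup_{i=1}^n A_i}=\sum_{F\in\mathscr S}(-1)^{\#(F)-1}I_{\bigcap_{i\in F}A_i}. \tag{1}
$$

Keeping only the terms with $\#(F)\le k$ gives an upper bound for odd $k$ and a lower bound for even $k$, each at least as sharp as its classical counterpart. Their principal example is the complement of a convex polyhedron in general position in $R^p$. There $\mathscr S$ has depth at most $p$, so (1) has $O(n^p)$ terms in place of $2^n-1$.

Small tubes are known for several other families with special structure. These include balls [Naiman and Wynn (1992), Attali and Edelsbrunner (2007)], simplex and orthant arrangements [Naiman and Wynn (2001)] and degenerate polyhedra [Kuriki, Miwa and Hayter (2012)]. Edelsbrunner and Ramos (1997) give related complexes for pseudodisks, and Dohmen (2003) surveys the subject.

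These geometric families have bounded *independence number*: only boundedly many of the sets can form a complete Venn diagram. Naiman and Wynn (1993, 1996) related this number to the depth of identities. If it is at most $d$, then any $d+1$ of the sets have an empty Venn region, and expanding the indicator function of that region expresses their product by shorter products. This gives an identity of depth $d$. However, it does not control the coefficients, and it gives no truncation inequalities.

The best published bound we know for tubes of general families is due to Goaoc, Matoušek, Paták, Safernová and Tancer (2015). They proved that $n$ sets with $m$ nonempty Venn regions have an abstract tube with $m^{O(\log^2 n)}$ faces. They asked whether an identity with coefficients $\pm1$ can always have size polynomial in $m$ and $n$. For independence number $d$, their bound is $\exp\{O(d\log^3 n)\}$, which is not polynomial for any fixed $d$.

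Our main result, Theorem 2, states that any $n$ sets with independence number at most $d$, where $n\ge 2d\ge2$, have an abstract tube with

$$
\#(\mathscr S)\le (n/d)^{10d},\qquad \operatorname{depth}(\mathscr S)\le 10d\log_2(n/d). \tag{2}
$$

The size bound is optimal up to the constant in the exponent. It answers the question of Goaoc et al. for bounded independence number. For unrestricted families, where we do not settle that question, it lowers their bound for tubes to $m^{O(\log n)}$. For half-spaces the tube of Naiman and Wynn remains the smaller one; the point of (2) is that it holds for arbitrary sets.

In Section 2 we describe the tube, which is the one used by Goaoc et al. What is new is the count of its faces, given in Section 3. There we also bound the length and the error of the truncated identity. In Section 4 we give lower bounds for size and depth. Section 5 treats semialgebraic sets and critical values.

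## 2. Abstract tubes and independence number

### 2.1. Terminology

Let $A_1,\dots,A_n$ be subsets of a set $X$, and write $[n]=\{1,\dots,n\}$. Put

$$
A=\bigcup_{i=1}^nA_i,\qquad A_F=\bigcap_{i\in F}A_i,\qquad J_x=\{i:x\in A_i\},\qquad N(x)=\#(J_x).
$$

A simplicial complex $\mathscr S$ is a collection of nonempty subsets of $[n]$, called faces, that is closed under taking nonempty subsets. Its *size* is the number of faces, and its *depth* is the largest cardinality of a face. It is an *abstract tube* for $A_1,\dots,A_n$ if

$$
\mathscr S(x)=\{F\in\mathscr S:F\subseteq J_x\}
$$

is contractible for every $x\in A$. The truncation at depth $k$ is

$$
T_k=\sum_{F\in\mathscr S,\ \#(F)\le k}(-1)^{\#(F)-1}I_{A_F}.
$$

The Venn diagram is recorded by the family

$$
\mathscr V=\{J_x:x\in X\}\cup\{\varnothing\}.
$$

For any family $\mathscr F$ of sets and any set $G$, let $\mathscr F|G=\{J\cap G:J\in\mathscr F\}$ be the family of *traces* on $G$. We say that $\mathscr F$ *shatters* $G$ if every subset of $G$ is a trace.

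**Definition 1.** The sets $A_i$, $i\in G$, are *independent* if $\mathscr V$ shatters $G$. The *independence number* of $A_1,\dots,A_n$ is the largest cardinality of such a $G$.

Thus $k$ sets are independent when all $2^k-1$ Venn regions inside their union are nonempty. Because we have put $\varnothing$ in $\mathscr V$, the region outside the union plays no role.

We need one standard fact, the shifting form of Sauer's (1972) lemma. Write $B(k)=\sum_{j\le d}\binom kj$.

**Lemma 1** [Alon (1983), Frankl (1983)]. *Let $\mathscr F$ be a family of subsets of a $k$-element set that shatters no set of more than $d$ elements. Then there is an injective map $r$ on $\mathscr F$ such that $r(G)\subseteq G$ and $\#(r(G))\le d$ for all $G\in\mathscr F$. In particular, $\#(\mathscr F)\le B(k)$.*

*Proof.* Fix an element $i$. Replace each member $G$ containing $i$ by $G\setminus\{i\}$, unless the latter is already a member. This operation is injective.

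It also creates no new shattered set. Traces on sets avoiding $i$ do not change. Suppose the new family shatters a set $C\ni i$. Every $H$ with $i\in H\subseteq C$ is the trace of a member $G$ that was not moved. Then both $G$ and $G\setminus\{i\}$ were in the old family, and their traces are $H$ and $H\setminus\{i\}$. So the old family shattered $C$.

Repeat the operation, with varying $i$, until nothing moves. The final family is closed under taking subsets, so it shatters each of its members. These therefore have at most $d$ elements. Take $r$ to be the composite map. $\square$

### 2.2. The abstract tube associated with an ordering

Fix a linear ordering of $[n]$.

**Definition 2.** Let $i\in F\subseteq[n]$. A *witness* for $i$ in $F$ is a set $J\in\mathscr V$ whose first element is $i$ and which contains every element of $F$ that comes after $i$. The *complex of the ordering* consists of the nonempty sets $F$ in which every element has a witness.

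A witness for $i$ in $F$ is also a witness for $i$ in any subset of $F$ containing $i$, so this is a simplicial complex. It is the complex of Goaoc et al. (2015), Section 3. It is of the broken circuit type studied by Dohmen (2003), and is closely related to the complex of Lyubeznik (1988). The following lemma is known, and we include its short proof.

**Lemma 2.** *The complex $\mathscr S$ of any ordering is an abstract tube. If $x\in A$ and $a$ is the first element of $J_x$, then for $k\ge1$,*

$$
(-1)^k\{1-T_k(x)\}=\#\{F\in\mathscr S(x):\#(F)=k+1,\ a\in F\}. \tag{3}
$$

*Proof.* Let $F\in\mathscr S(x)\cup\{\varnothing\}$. Then $J_x$ is a witness for $a$ in $F\cup\{a\}$, and the other elements keep their witnesses. Hence $\mathscr S(x)$ is a cone with apex $a$, and is contractible.

The quantity $1-T_k(x)$ is the sum of $(-1)^{\#(F)}$ over $F\in\mathscr S(x)\cup\{\varnothing\}$ with $\#(F)\le k$. Pair each $F$ not containing $a$ with $F\cup\{a\}$. All terms cancel except those with $\#(F)=k$ and $a\notin F$, which gives (3). $\square$

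Formula (3) contains both the identity (1) and the truncation inequalities. Its right-hand side is at most $\binom{N(x)-1}{k}$, which is the error of the classical truncation.

**Remark 1.** The complex can be listed without examining all subsets of $[n]$. Let $F$ be a face or the empty set, and let $i$ precede every element of $F$. Then $F\cup\{i\}$ is a face if and only if $A_{F\cup\{i\}}$ is not covered by the sets that precede $A_i$. So at most $n(\#(\mathscr S)+1)$ covering tests are needed.

## 3. The size of the tube and its truncations

Throughout this section the independence number is at most $d$, where $d\ge1$ is an integer. Let $U_1,\dots,U_n$ be independent and uniform on $(0,1]$. Order the indices by increasing $U_i$, and let $\mathscr S$ be the complex of this ordering. We call $U_i$ the *time* of $i$.

### 3.1. A bound for the generating function

All of our upper bounds come from the following estimate.

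**Theorem 1.** *Let $z>0$, $\lambda>1$ and $0<y\le1$, and let $L$ be a positive integer, such that*

$$
\lambda z(1+y)^L\le L. \tag{4}
$$

*Put $\gamma=L/(zy^L)$. Then for every integer $h\ge0$,*

$$
E\Big[1+\sum_{F\in\mathscr S}z^{\#(F)}\Big]\le\gamma^{dh}\exp\{(z+1-\lambda^{-1})\,n\lambda^{-h}\}. \tag{5}
$$

The proof scans time backward through windows whose lengths decrease geometrically. The late part of a face constrains the early part only by requiring the early witnesses to contain it. When the late part is moved one window earlier, it becomes a trace of $\mathscr V$, and Lemma 1 then replaces it injectively by at most $d$ of its elements. As a result each window costs only the factor $\gamma^d$. The comparison of nested random samples is in the spirit of Clarkson and Shor (1989).

*Proof.* For $0<t\le1$ let

$$
Y_t=\{i:U_i\le t\},\qquad W_t=\{i:t<U_i\le\lambda t\}.
$$

Let $G$ be disjoint from $Y_t$. Call a set $F\subseteq Y_t$, possibly empty, *$(t,G)$-admissible* if:

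(a) every $i\in F$ has a witness in $F$ that contains $G$;

(b) some member of $\mathscr V$ contains $G$ and is disjoint from $Y_t$.

Let $\Psi_t(G)$ be the sum of $z^{\#(F)}$ over the $(t,G)$-admissible sets $F$. We use two properties of this quantity. First, it is determined by $G$, the set $Y_t$ and the ordering within $Y_t$. Second,

$$
\Psi_t(G)\le\Psi_t(G')\qquad\text{if }G'\subseteq G. \tag{6}
$$

Define

$$
Z(t)=E\sum_{G\subseteq W_t}\lambda^{-\#(G)}\Psi_t(G).
$$

Since $W_1=\varnothing$ and $\varnothing\in\mathscr V$, the left-hand side of (5) equals $Z(1)$. Also $\Psi_t(G)\le(1+z)^{\#(Y_t)}$, so

$$
Z(t)\le E\big[(1+z)^{\#(Y_t)}(1+\lambda^{-1})^{\#(W_t)}\big]\le\{1+zt+(1-\lambda^{-1})t\}^n\le e^{(z+1-\lambda^{-1})nt}.
$$

It therefore suffices to prove

$$
Z(\lambda t)\le\gamma^dZ(t)\qquad\text{for }0<t\le\lambda^{-1}, \tag{7}
$$

and to apply this for $t=\lambda^{-1},\dots,\lambda^{-h}$. Fix such a $t$, and let $w=(\lambda-1)t$ be the length of the window $(t,\lambda t]$.

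*Step 1: splitting off one window.* Call a set $H$ *laddered* if $\{j\in H:U_j>s\}\in\mathscr V|H$ for every real $s$. This event depends only on the times of the elements of $H$.

Let $G\subseteq W_{\lambda t}$, and let $F$ be $(\lambda t,G)$-admissible. Put $H=F\cap W_t$ and $F'=F\cap Y_t$.

The set $H$ is laddered. Indeed, if $\{j\in H:U_j>s\}$ is nonempty, then it is the trace on $H$ of a witness for its first element.

The set $F'$ is $(t,G\cup H)$-admissible. For (a), the witnesses for the elements of $F'$ contain $G$, and they contain $H$ because $H$ comes after $F'$. For (b), if $H\ne\varnothing$, use the witness for the first element of $H$. If $H=\varnothing$, use the set supplied by condition (b) at time $\lambda t$.

For disjoint $G$ and $H$, both disjoint from $Y_t$, define

$$
\Phi(G,H)=\Psi_t(G\cup H)\;I\big[\text{some }J\in\mathscr V\text{ contains }G\text{ and is disjoint from }Y_{\lambda t}\setminus G\big].
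$$

The indicator equals 1 whenever a $(\lambda t,G)$-admissible set exists. Since $F$ is determined by $F'$ and $H$, we obtain

$$
Z(\lambda t)\le\sum_{G\cap H=\varnothing}\lambda^{-\#(G)}z^{\#(H)}\,E\big[I(G\subseteq W_{\lambda t})\,I(H\subseteq W_t,\ H\text{ laddered})\,\Phi(G,H)\big]. \tag{8}
$$

Here the sum is over ordered pairs of disjoint subsets of $[n]$.

*Step 2: laddered sets are rare.* Let $\#(H)=k$, and cut $(t,\lambda t]$ into $L$ intervals of equal length. Each assignment of the elements of $H$ to these intervals has probability $(w/L)^k$. An assignment is determined by the sets $\{j\in H:U_j>s\}$, where $s$ runs over the $L-1$ interior cut points. If $H$ is laddered, these sets belong to $\mathscr V|H$, which has at most $B(k)$ members by Lemma 1. Hence

$$
P(H\subseteq W_t,\ H\text{ laddered})\le q(k)\,w^k,\qquad\text{where } q(k)=B(k)^{L-1}L^{-k}. \tag{9}
$$

*Step 3: moving $G$ one window earlier.* Fix disjoint $G$ and $H$. On the event that $H\subseteq W_t$ and $G\cap Y_t=\varnothing$, we have

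$$
Y_t=\{j\notin G\cup H:U_j\le t\},\qquad Y_{\lambda t}\setminus G=H\cup\{j\notin G\cup H:U_j\le\lambda t\}.
$$

On this event, therefore, $\Phi(G,H)$ agrees with a function $\Phi^*$ of the times $U_j$, $j\notin G\cup H$, alone. Moreover, $P(G\subseteq W_{\lambda t})\le(\lambda w)^{\#(G)}$. By independence and (9), the expectation in (8) is at most

$$
\lambda^{\#(G)}q(\#(H))\,w^{\#(G)+\#(H)}E\Phi^*=\lambda^{\#(G)}q(\#(H))\,E\big[I(G\cup H\subseteq W_t)\,\Phi(G,H)\big].
$$

When $G\subseteq W_t$, a set $J$ as in the definition of $\Phi$ satisfies $J\cap W_t=G$, so that $G\in\mathscr V|W_t$. Consequently,

$$
Z(\lambda t)\le E\sum_{H\subseteq W_t}\ \sum_{G\in\mathscr V|W_t,\ G\cap H=\varnothing}z^{\#(H)}q(\#(H))\,\Psi_t(G\cup H). \tag{10}
$$

*Step 4: shrinking $G$.* For each outcome, apply Lemma 1 to the family $\mathscr V|W_t$. By (6),

$$
\Psi_t(G\cup H)\le\Psi_t(r(G)\cup H).
$$

The map $(G,H)\mapsto(r(G),H)$ is injective, $r(G)$ is disjoint from $H$, and $\#(r(G))\le d$. Collecting terms according to $K=r(G)\cup H$ gives

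$$
Z(\lambda t)\le E\sum_{K\subseteq W_t}c(\#(K))\,\Psi_t(K),\qquad c(k)=\sum_{j=0}^{\min(d,k)}\binom kj z^{k-j}q(k-j).
$$

Condition (4) implies $z\le L$. The function $B$ is nondecreasing, and $B(k)\le y^{-d}(1+y)^k$ because $y\le1$. Therefore

$$
c(k)\le B(k)^L\Big(\frac zL\Big)^{k-d}\le\Big(\frac{L}{zy^L}\Big)^d\Big(\frac{z(1+y)^L}{L}\Big)^k\le\gamma^d\lambda^{-k},
$$

where the last step uses (4). This proves (7). $\square$

### 3.2. Abstract tubes of polynomial size

Write $M(s)=\max(2,s/d)$.

**Theorem 2.** *Let $A_1,\dots,A_n$ be arbitrary sets with independence number at most $d$, where $d\ge1$. The complex of a uniformly random ordering satisfies*

$$
E[1+\#(\mathscr S)]\le M(n)^{10d}. \tag{11}
$$

*In particular, if $n\ge2d$, there is an abstract tube with at most $(n/d)^{10d}$ faces and depth at most $10d\log_2(n/d)$.*

*Proof.* In Theorem 1 take $z=1$, $\lambda=2$, $L=3$ and $y=0.144$. Condition (4) holds because $1.144^3<3/2$, and $\gamma=3/0.144^3<2^{10}$.

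Let $h\ge0$ be the least integer with $n2^{-h}\le4d$. Then $2^h\le M(n)/2$, whether $h=0$ or $h\ge1$. Since $e^6<2^{10}$, inequality (5) gives

$$
E[1+\#(\mathscr S)]\le\{M(n)/2\}^{10d}e^{6d}\le M(n)^{10d}.
$$

Some ordering does at least as well as the average, and its complex is an abstract tube by Lemma 2. Finally, a face with $k$ elements has $2^k-1$ nonempty subsets, so $2^k\le1+\#(\mathscr S)$. This gives the bound on the depth. $\square$

By Markov's inequality, a single random ordering comes within a factor 2 of the bound in (11) with probability at least $1/2$.

**Corollary 1.** *Any $n\ge2$ sets whose union consists of $m\ge1$ nonempty Venn regions have an abstract tube with at most $(m+1)^{10\log_2n}$ faces.*

*Proof.* The independence number $d$ satisfies $1\le d\le\log_2(m+1)$, and $M(n)\le n$. $\square$

### 3.3. Truncation inequalities

In practice one evaluates only the terms of low depth. The next result shows that their number has the exponent $d$ in place of $10d$. It also gives a geometrically decreasing bound on the truncation error, governed by the multiplicity $N(x)$.

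**Theorem 3.** *Suppose that $A_1,\dots,A_n$ have independence number at most $d$, where $d\ge1$ and $n\ge2$.*

(a) *For every $k\ge1$, the expected number of terms of $T_k$ under a uniformly random ordering is at most*

$$
e\,2^{k+d}\,4^{\sqrt{kd\log_2n}}\;n^d.
$$

*For fixed $d$ and $k=o(\log n)$, this is $n^{d+o(1)}$.*

(b) *Let $\mu$ be a probability measure for which the $A_i$ are measurable, and put*

$$
Q=\int_AM(N(x))^{25d}\,d\mu(x).
$$

*There is an abstract tube with at most $2M(n)^{10d}$ faces such that, for all $k\ge1$,*

$$
0\le(-1)^k\Big\{\mu(A)-\int T_k\,d\mu\Big\}\le2^{-k}Q.
$$

*Proof.* (a) For an integer $h\ge1$, take $\lambda=n^{1/h}$, $L=1$, $y=1$ and $z=1/(2\lambda)$. Then (4) holds and $\gamma=2\lambda$, so (5) gives

$$
E\sum_{F\in\mathscr S}z^{\#(F)}\le e\,2^{dh}n^d.
$$

Since $z<1$, the expected number of faces with at most $k$ elements is at most $z^{-k}$ times this, that is, at most $e\,2^k n^{k/h}2^{dh}n^d$. Now take $h=\lceil(k\log_2n/d)^{1/2}\rceil$.

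(b) Take $z=2$, $\lambda=2$, $L=6$ and $y=0.069$. Condition (4) holds because $1.069^6<3/2$, and $\gamma=3/0.069^6<2^{25}$. Choose $h$ as in the proof of Theorem 2. Since $e^{10}<2^{25}$, we obtain

$$
E\sum_{F\in\mathscr S}2^{\#(F)}\le M(n)^{25d}. \tag{12}
$$

Fix $x\in A$ and consider the subfamily $\{A_i:i\in J_x\}$. It has $N(x)$ members and independence number at most $d$. Its complex under the induced ordering contains $\mathscr S(x)$, because intersecting a witness with $J_x$ gives a witness for the subfamily. Apply (12) to this subfamily and integrate over $x$ to get

$$
E\sum_{F\in\mathscr S}2^{\#(F)}\mu(A_F)\le Q.
$$

We may assume $Q>0$, since otherwise (b) follows from Theorem 2. The random variable

$$
M(n)^{-10d}\,\#(\mathscr S)+Q^{-1}\sum_{F\in\mathscr S}2^{\#(F)}\mu(A_F)
$$

has expectation at most 2, so it is at most 2 for some ordering. For that ordering, (3) shows that the signed error at depth $k$ is nonnegative and at most

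$$
\sum_{F\in\mathscr S,\ \#(F)=k+1}\mu(A_F)\le2^{-k-1}\cdot2Q.\qquad\square
$$

**Remark 2.** Suppose that no point lies in more than $N_0$ of the sets. By part (b), any depth $k\ge25d\log_2M(N_0)+\log_2(1/\varepsilon)$ gives relative error at most $\varepsilon$, whatever the value of $n$. By comparison, if $N(x)=N_0$ throughout $A$, then the classical truncation has relative error at least 1 at every depth below $N_0$.

## 4. Lower bounds

We first show that the exponents in Theorems 2 and 3 must grow linearly with $d$.

**Lemma 3.** *Suppose that $I_A=\sum_{F\ne\varnothing}c_FI_{A_F}$ with real coefficients. If every nonempty subset of a nonempty set $G$ belongs to $\mathscr V$, then $c_G=(-1)^{\#(G)-1}$.*

*Proof.* Evaluating the identity at a point $x$ with $J_x=H$ gives $\sum_{\varnothing\ne F\subseteq H}c_F=1$ for every nonempty $H\subseteq G$. These equations determine the coefficients $c_F$, $F\subseteq G$, by induction on $\#(F)$. The classical coefficients satisfy them. $\square$

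**Example 1.** Let $1\le d\le n$. Let $X$ be the collection of subsets of $[n]$ with at most $d$ elements, and let $A_i$ consist of those that contain $i$. The independence number is $d$. By Lemma 3, every identity has at least $\binom nd\ge(n/d)^d$ terms of depth $d$.

So for $n\ge2d$, the worst-case size of a smallest abstract tube lies between $(n/d)^d$ and $(n/d)^{10d}$. The exponent $d$ in Theorem 3(a) cannot be lowered for any $k\ge d$.

**Corollary 2.** *For a class $\mathscr C$ of subsets of $X$, the following are equivalent.*

(i) *The finite subfamilies of $\mathscr C$ have bounded independence number.*

(ii) *There is a constant $c$ such that, for all $n\ge2$, any $n$ members of $\mathscr C$ have an abstract tube with at most $n^c$ faces.*

(iii) *For some $n$, any $n$ members of $\mathscr C$ have an inclusion–exclusion identity with real coefficients and fewer than $2^n-1$ terms.*

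*Proof.* Theorem 2 shows that (i) implies (ii), and (ii) implies (iii) on taking $n$ large. If (i) fails, then $\mathscr C$ contains $n$ independent sets for every $n$. By Lemma 3, their only identity is the classical one, so (iii) fails. $\square$

For polyhedra the depth of the tube does not depend on $n$. That feature does not survive in the present generality.

**Theorem 4.** *For every $r$ there is a finite family of sets with independence number 2 for which every abstract tube has depth at least $r$.*

The proof is given in the Appendix. The families used there are very large, and the correct growth of the depth in $n$ for fixed $d$ is left open.

## 5. Examples

### 5.1. Semialgebraic sets

**Corollary 3.** *Let $n\ge2$ and $p,s,D\ge1$. Suppose that each $A_i\subseteq R^p$ is a Boolean combination of sign conditions on at most $s$ polynomials of degree at most $D$. Then $A_1,\dots,A_n$ have an abstract tube with at most $n^{20p\log_2(48sD)}$ faces.*

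*Proof.* We use the bound of Warren (1968), in the form given by Goldberg and Jerrum (1995): any $\ell\ge p$ polynomials of degree at most $D$ on $R^p$ realize at most $(8eD\ell/p)^p$ sign patterns in $\{-,0,+\}^\ell$.

Suppose that $k\ge p$ of the sets are independent, and put $u=k/p$. Then $2^k-1\le(8esDu)^p$. Using $2^k\le2^p(2^k-1)$ and $u\le1.1\cdot2^{u/2}$, we get

$$
2^u\le16esDu\le48sD\,2^{u/2}.
$$

So the independence number is at most $2p\log_2(48sD)$, and Theorem 2 applies with $M(n)\le n$. $\square$

For example, a union of $n$ convex polyhedra in $R^p$, each defined by at most $s$ inequalities, has a tube with $n^{O(p\log 2s)}$ faces. Every term of the identity is again the indicator function of a convex polyhedron. A union of $n$ ellipsoids has a tube with $n^{O(p)}$ faces, whereas linearizing the quadratic inequalities leads to half-spaces in a dimension of order $p^2$.

### 5.2. Critical values and importance sampling

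To find a critical value for $\max_if_i$, one needs the probability of the union of the sets $A_i(t)=\{x:f_i(x)>t\}$ for many values of $t$. Naiman and Wynn (1997), Remark 2, point out the advantage of having one complex for all $t$.

Suppose that the sets $\{(x,t):f_i(x)>t\}$ in $X\times R$ have independence number at most $d$. A tube for these sets is a tube for $A_1(t),\dots,A_n(t)$ at every $t$, because the index set of $x$ at level $t$ is the index set of $(x,t)$. Theorem 2 therefore provides a single complex, with at most $M(n)^{10d}$ faces, that serves for every level and every probability measure. By Corollary 3, with $p+1$ variables, this applies when each $f_i$ is a minimum or maximum of boundedly many polynomials of bounded degree on $R^p$.

The importance sampling schemes of Naiman and Wynn (1997), Theorem 6, apply to any abstract tube. The scheme that corrects the truncation at depth $k$ samples from a mixture with one component for each face with $k+1$ elements. For the present tubes, Theorems 2 and 3(a) bound the number of these components.

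## Appendix

**Proof of Theorem 4.** We iterate Danzer's power complex construction [see Duke and Schulte (2012)], and verify directly the properties that we need. Say that a family $\mathscr L$ of subsets of a finite set $E$ has *type $r$* if:

(i) it contains $\varnothing$, $E$ and all singletons, and is closed under intersection;

(ii) every maximal chain in $\mathscr L$ has $r+1$ members, so that the members have ranks $0,\dots,r$;

(iii) if $F\subset G$ are members whose ranks differ by 2, then exactly two members lie strictly between them;

(iv) it shatters some two-element set and no three-element set.

**Lemma A.1.** *There is a family of type $r$ for every $r\ge2$.*

*Proof.* The subsets of a two-element set form a family of type 2. Given $\mathscr L$ of type $r$ on $E$, let $E'=\{0,1\}^E$. Let $\mathscr L'$ consist of $\varnothing$ and the subcubes

$$
C(a,F)=\{b\in E':b_j=a_j\text{ for all }j\notin F\},\qquad a\in E',\ F\in\mathscr L.
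$$

If $C(a,F)$ and $C(b,G)$ have a common point $c$, their intersection is $C(c,F\cap G)$. This gives (i).

The members containing a given point $a$ form a copy of $\mathscr L$ under inclusion. This gives (ii) with $r+1$ in place of $r$, and it gives (iii) when the smaller member is nonempty. The members of rank 2 have exactly two points, which gives the remaining case of (iii).

Every two-element set is shattered, by (i). Suppose that $\mathscr L'$ shatters three points $a,b,c$. Some subcube $C(a,F_c)$ contains $a$ and $b$ but not $c$. Then $F_c$ contains every coordinate at which $a$ and $b$ differ. There is also a coordinate $j_c\notin F_c$ at which $a$ and $b$ agree and $c$ differs from them. Define $F_a,j_a$ and $F_b,j_b$ symmetrically.

The three coordinates are distinct. The points $a$ and $b$ differ at $j_a$ and at $j_b$, so the trace of $F_c$ on $\{j_a,j_b,j_c\}$ is $\{j_a,j_b\}$. By symmetry all three pairs are traces of $\mathscr L$. By (i), $\mathscr L$ then shatters $\{j_a,j_b,j_c\}$, which contradicts (iv). $\square$

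Now let $\mathscr L$ have type $r\ge3$. Take $X=\mathscr L$ and $A_j=\{G\in\mathscr L:j\in G\}$ for $j\in E$. Then $\mathscr V=\mathscr L$, so the independence number is 2. Let $\mathscr S$ be any abstract tube for these sets. For each nonempty $G\in\mathscr L$, the complex $\mathscr S(G)=\{F\in\mathscr S:F\subseteq G\}$ is contractible. In particular, $\mathscr S=\mathscr S(E)$ is contractible.

Let $\bar{\mathscr L}=\mathscr L\setminus\{\varnothing,E\}$, and let $\mathscr S'$ be the union of the complexes $\mathscr S(G)$, $G\in\bar{\mathscr L}$. Send each face of $\mathscr S'$ to the smallest member of $\mathscr L$ containing it. This is an order-preserving map into $\bar{\mathscr L}$, and the preimage of $\{H\in\bar{\mathscr L}:H\subseteq G\}$ is $\mathscr S(G)$.

Quillen (1978), Proposition 1.6, states that an order-preserving map of posets is a homotopy equivalence of their order complexes if the preimage of every principal lower set is contractible. Hence $\mathscr S'$ is homotopy equivalent to the order complex of $\bar{\mathscr L}$.

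That order complex has dimension $r-2$ by (ii). By (iii), the sum of its maximal simplices is a nonzero cycle modulo 2. Therefore $\mathscr S'$ has nonzero homology modulo 2 in dimension $r-2$, and so it carries a nonzero $(r-2)$-cycle. This cycle must be a boundary in the contractible complex $\mathscr S$. So $\mathscr S$ has a face of dimension $r-1$, and its depth is at least $r$. $\square$

## References

Alon, N. (1983). On the density of sets of vectors. *Discrete Math.* **46** 199–202.

Attali, D. and Edelsbrunner, H. (2007). Inclusion–exclusion formulas from independent complexes. *Discrete Comput. Geom.* **37** 59–77.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4** 387–421.

Dohmen, K. (2003). *Improved Bonferroni Inequalities via Abstract Tubes.* Lecture Notes in Math. **1826**. Springer, Berlin.

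Duke, A. and Schulte, E. (2012). Cube-like polytopes and complexes. arXiv:1211.4046.

Edelsbrunner, H. and Ramos, E. A. (1997). Inclusion–exclusion complexes for pseudodisk collections. *Discrete Comput. Geom.* **17** 287–306.

Frankl, P. (1983). On the trace of finite sets. *J. Combin. Theory Ser. A* **34** 41–45.

Goaoc, X., Matoušek, J., Paták, P., Safernová, Z. and Tancer, M. (2015). Simplifying inclusion–exclusion formulas. *Combin. Probab. Comput.* **24** 438–456.

Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* **18** 131–148.

Kuriki, S., Miwa, T. and Hayter, A. J. (2012). Abstract tubes associated with perturbed polyhedra with applications to multidimensional normal probability computations. arXiv:1110.2824.

Lyubeznik, G. (1988). A new explicit finite free resolution of ideals generated by monomials in an R-sequence. *J. Pure Appl. Algebra* **51** 193–195.

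Naiman, D. Q. and Wynn, H. P. (1992). Inclusion–exclusion–Bonferroni identities and inequalities for discrete tube-like problems via Euler characteristics. *Ann. Statist.* **20** 43–76.

Naiman, D. Q. and Wynn, H. P. (1993). A theorem on independence. *Discrete Math.* **120** 287–289.

Naiman, D. Q. and Wynn, H. P. (1996). Independence number and the complexity of families of sets. *Discrete Math.* **154** 203–216.

Naiman, D. Q. and Wynn, H. P. (1997). Abstract tubes, improved inclusion–exclusion identities and inequalities and importance sampling. *Ann. Statist.* **25** 1954–1983.

Naiman, D. Q. and Wynn, H. P. (2001). Improved inclusion–exclusion inequalities for simplex and orthant arrangements. *J. Inequal. Pure Appl. Math.* **2**(2), Article 18.

Quillen, D. (1978). Homotopy properties of the poset of nontrivial $p$-subgroups of a group. *Adv. Math.* **28** 101–128.

Sauer, N. (1972). On the density of families of sets. *J. Combin. Theory Ser. A* **13** 145–147.

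Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* **133** 167–178.
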